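\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\Id}{\mathrm{I}_n}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\title[Spitzer's formula for Hermitian L\'evy processes]{Spitzer's formula and persistence for Hermitian L\'evy processes of Bercovici--Pata type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the probability that an $n\times n$ Hermitian L\'evy process stays positive semidefinite. The processes are the complex, unitarily invariant ones with rank one jumps by which Benaych-Georges and Cabanal-Duvillard represent the Bercovici--Pata bijection. From a square Wishart initial matrix, the probability of staying positive forever is $\exp(-\int_0^\infty \EE[\ind_t]\,dt/t)$, where $\ind_t$ is the number of negative eigenvalues at time $t$. From a fixed positive definite matrix it is given by a determinant. For every nonzero symmetric process of this class, the probability of staying positive up to time $t$ has order $t^{-n/2}$, without moment or regular variation assumptions. When the mean is finite and positive, the first formula yields an exponential rate as $n\to\infty$, expressed through the limiting free L\'evy process.
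\end{abstract}

\maketitle

\section{Introduction}

Let $\{\xi_t\}_{t\geq0}$ be a real L\'evy process. Fluctuation theory asks whether $x+\xi_t$ ever becomes negative, and how long this takes. Three of its results are the model for this paper.

First, if the starting point $x$ is an independent exponential random variable, the formula of Spitzer \cite{Sp} (see \cite[Section 45]{Sa} for continuous time) can be written as
\begin{equation}\label{spitzer}
\PP(x+\xi_t\geq0\text{ for all }t\geq0)=\exp\Big(-\int_0^\infty\PP(x+\xi_t<0)\,\frac{dt}{t}\Big).
\end{equation}
It computes the probability of an event involving the whole path from the one-dimensional marginals, for every L\'evy measure.

Second, if $\xi$ is symmetric and nonzero, the probability of survival up to time $t$ from a fixed $x>0$ has order $t^{-1/2}$, however heavy or irregular the tails are. This universality goes back to Sparre Andersen \cite{SA}; see the survey \cite{AS}.

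Third, the survival probability admits two-sided bounds, uniform in $x$ and $t$, under mild conditions; see Kwa\'snicki, Ma{\l}ecki and Ryznar \cite{KMR}.

Much less is available when the half-line is replaced by a cone in higher dimension. The tail of the exit time was found by Denisov and Wachtel \cite{DW} for random walks under moment conditions. Isotropic stable processes were treated by Ba\~nuelos and Bogdan \cite{BB}, and a class of walks attracted to them by Cygan, Denisov, Palmowski and Wachtel \cite{CDPW}. These results rest on a scaling limit, and the exponent is in general not explicit. Distribution-free extensions of Sparre Andersen's theorem do exist \cite{KVZ}, \cite{KT}, but they concern the convex hull of the path and not the exit from a given cone.

We consider the cone $\{A\succeq0\}$ of positive semidefinite matrices in the space $\HH_n$ of $n\times n$ complex Hermitian matrices. Let $\psi$ be the L\'evy exponent of an infinitely divisible law $\mu$ on $\RR$, and let $\pi$ be the uniform distribution on the unit sphere of $\mathbb{C}^n$. We call a L\'evy process $X$ in $\HH_n$ a \emph{rank one L\'evy process with exponent $\psi$} if
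\begin{equation}\label{def}
\EE\, e^{i\tr(\Theta X_t)}=\exp\Big(t\int\psi(v^*\Theta v)\,\pi(dv)\Big),\qquad\Theta\in\HH_n .
\end{equation}
With exponent $n\psi$ these are the models of Benaych-Georges \cite{BG} and Cabanal-Duvillard \cite{CD}. Their spectral distributions converge to $\Lambda(\mu^{*t})$, where $\Lambda$ is the Bercovici--Pata bijection \cite{BP}. P\'erez, P\'erez-Abreu and Rocha-Arteaga \cite{PPR} used processes of the form \eqref{def}, with an independent Hermitian Brownian motion added, to give a functional representation of every free L\'evy process. They used the rank of the jumps to prove tightness. The corresponding eigenvalue dynamics is described in \cite{PR}.

We ask whether these matrix processes have a fluctuation theory. We show that they do: each of the three results above has a counterpart for the processes \eqref{def}.

Write $\ind(A)$ for the number of strictly negative eigenvalues of $A$, and $\Delta(a)=\prod_{i<j}(a_j-a_i)$. For $\theta\in(0,\infty)^n$ let
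\[
A_\theta=\sum_{j=1}^n\theta_j^{-1}g_jg_j^*,
\]
where $g_1,\dots,g_n$ are independent standard complex Gaussian vectors in $\mathbb{C}^n$, independent of $X$. This square Wishart matrix takes the place of the exponential starting point. From now on $\xi_t=(X_t)_{11}$.

\begin{theorem}\label{main}
Let $X$ be any rank one L\'evy process in $\HH_n$.

a) For every $\theta\in(0,\infty)^n$,
\begin{equation}\label{matspitzer}
\PP(A_\theta+X_t\succeq0\text{ for all }t\geq0)=\exp\Big(-\int_0^\infty\EE\ind(A_\theta+X_t)\,\frac{dt}{t}\Big).
\end{equation}

b) Let $M_1,\dots,M_n$ be independent copies of $-\inf_{t\geq0}\xi_t\in[0,\infty]$. If $A\succeq0$ has distinct eigenvalues $a_1,\dots,a_n$, then
\[
\PP(A+X_t\succeq0\text{ for all }t\geq0)=\frac{\EE\big[\Delta(a_1-M_1,\dots,a_n-M_n);\ M_i\leq a_i\text{ for all }i\big]}{\Delta(a_1,\dots,a_n)}.
\]
\end{theorem}

Both probabilities vanish if $\xi$ is unbounded below. Propositions \ref{det} and \ref{killed} give versions with killing, which are informative for every process. They lead to estimates for
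\[
p(A,t)=\PP(A+X_s\succeq0\text{ for all }s\leq t),\qquad p_1(a,t)=\PP(a+\xi_s\geq0\text{ for all }s\leq t).
\]

\begin{theorem}\label{pers}
Let $X$ be a rank one L\'evy process in $\HH_n$ and let $A$ be positive definite, with eigenvalues $a_1,\dots,a_n$.

a) If $t>0$ and $\PP(\xi_t\geq0)\geq\varepsilon>0$, then
\[
C^{-1}\prod_{i=1}^np_1(a_i,t)\leq p(A,t)\leq C\prod_{i=1}^np_1(a_i,t),
\]
where $C$ depends only on $n$ and $\varepsilon$.

b) If $\liminf_{t\to\infty}\PP(\xi_t\geq0)>0$, then, with constants depending on $X$ and $A$,
\[
p(A,t)\asymp\exp\Big(-n\int_1^t\PP(\xi_s<0)\,\frac{ds}{s}\Big),\qquad t\to\infty.
\]

c) If $\psi$ is real and not identically zero, that is, if $X$ is symmetric and nonzero, then $p(A,t)\asymp t^{-n/2}$ as $t\to\infty$.
\end{theorem}

Thus, up to constants, the matrix survives as if its eigenvalues were independent copies of one diagonal entry. In c) the exponent is explicit for a curved cone of dimension $n^2$, although $X$ need not have a scaling limit.

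The integrand in \eqref{matspitzer} is $n$ times the mean mass that the empirical spectral process gives to $(-\infty,0)$. This allows us to pass to the free limit. Let $\mathrm{m}_a$ be the free Poisson (Marchenko--Pastur) law with rate one and jump size $a$.

\begin{theorem}\label{free}
Assume that $\mu$ has a finite and positive mean. Let $\mu_t=\Lambda(\mu^{*t})$ be the law at time $t$ of the associated free L\'evy process. Let $X^{(n)}$ be the rank one L\'evy process in $\HH_n$ with exponent $n\psi$, and let $A^{(n)}=\frac an\sum_{j=1}^ng_jg_j^*$ with $a>0$. Then
\[
\lim_{n\to\infty}\frac1n\log\PP\big(A^{(n)}+X^{(n)}_t\succeq0\text{ for all }t\geq0\big)=-\int_0^\infty(\mathrm{m}_a\boxplus\mu_t)\big((-\infty,0)\big)\,\frac{dt}{t},
\]
and the integral is finite.
\end{theorem}

As a particular case of Theorem \ref{main}, if $X$ has no negative jumps and $\xi$ drifts to $+\infty$ without being monotone, then minus the all-time infimum of the smallest eigenvalue of $X$ has a gamma distribution.

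Two special cases of Theorem \ref{main} b) are within reach of known results. When $\mu$ is Gaussian, the problem concerns $n+1$ noncolliding Brownian motions, and the Karlin--McGregor formula applies; see \cite{Gr}. When $X$ is a positive drift minus a Poisson sum of matrices $gg^*$ and $A$ is scalar, it concerns exponential queues in series, by \cite{DiW}, and Reich's theorem \cite{Re} applies. Some of our algebraic tools also have a history. Determinants of successive derivatives of one function appear as eigenvalue densities in Kuijlaars and Rom\'an \cite{KR}. Expected traces are computed through hook Schur functions in \cite{HSS}, and the specialization used in Section 4 is of the kind called a supersymmetric lift in \cite{Ahn}.

The proofs are arranged as follows. Section 2 collects facts on the processes \eqref{def} and on real L\'evy processes. Section 3 introduces the main device, which replaces killing at an exponential time by the deletion of one row and column at each arrival of a Poisson process. We solve the resulting Wiener--Hopf equation on the cone and obtain Theorem \ref{main} b). Section 4 computes the mean number of negative eigenvalues and proves Theorem \ref{main} a). Section 5 deduces Theorem \ref{pers} by a change of measure, and Section 6 proves Theorem \ref{free}.

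\section{Preliminaries on Hermitian and real L\'evy processes}

\subsection{Rank one L\'evy processes and Wishart matrices}

Write
\[
\psi(u)=i\gamma u-\frac{\sigma^2u^2}{2}+\int_\RR\big(e^{iur}-1-iur1_{\{|r|\leq1\}}\big)\,\nu(dr).
\]
Let $\beta=|v_1|^2$, where $v$ has law $\pi$. The vector $(|v_1|^2,\dots,|v_n|^2)$ is uniform on the simplex. Its moments \cite[Proposition 3.4]{BG} give, for $\Theta$ with eigenvalues $\theta_1,\dots,\theta_n$,
\begin{equation}\label{moments}
\int(v^*\Theta v)^m\,\pi(dv)=\EE[\beta^m]\,h_m(\theta_1,\dots,\theta_n),
\end{equation}
where $h_m$ is the complete homogeneous symmetric polynomial.

The law of the process \eqref{def} is invariant under unitary conjugation. Its drift is scalar, its jumps $rvv^*$ arrive with intensity $\nu(dr)\pi(dv)$, and its Gaussian part has covariance form $\sigma^2(\tr\Theta^2+(\tr\Theta)^2)/(n(n+1))$. Every unitarily invariant L\'evy process with rank one jumps and no Gaussian part is of this form. The trace of $X$ has exponent $\psi$, and $\xi$ has exponent $\EE\,\psi(\beta u)$. For $n=1$ we get all real L\'evy processes.

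\begin{remark}
The form of the Gaussian part matters for fixed $n$. It is a multiple of the Hermitian Brownian motion of Dyson plus an independent scalar Brownian motion. For Dyson's process alone, $p(A,t)=\EE[\Delta(b_t);\tau>t]/\Delta(a)$, where $b$ is a Brownian motion in $\RR^n$ started at $a$ and $\tau$ is its exit time from $\{0<x_1<\dots<x_n\}$. By the formulas in \cite{Gr} this has order $t^{n(n-1)/4}t^{-n^2/2}=t^{-n(n+1)/4}$. So Theorems \ref{main} and \ref{pers} apply to the ensembles of \cite{PPR} once their Gaussian term is removed or replaced by the one above. The rank matters too: a symmetric real L\'evy process times the identity $\Id$ has exponent $1/2$.
\end{remark}

We call $X$ \emph{elementary} if $\psi(u)=\int(e^{iur}-1)\nu(dr)$ with $\nu$ finite and compactly supported. Every L\'evy exponent is a locally uniform limit of elementary exponents $\psi_l$, and then $\sup_l|\psi_l(u)|\leq C(1+u^2)$. By Skorohod's approximation theorem \cite[Theorem 15.17]{Ka}, the corresponding processes $X^l$ can be realized so that
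\begin{equation}\label{approx}
\sup_{s\leq t}\|X^l_s-X_s\|\longrightarrow0\quad\text{in probability, for every }t.
\end{equation}
Here and below $\|\cdot\|$ is the operator norm.

The matrix $S=\sum_{j=1}^ng_jg_j^*$ has density $\Gamma_n^{-1}e^{-\tr A}1_{\{A\succeq0\}}$ on $\HH_n$, where $\Gamma_n$ is a constant. Let $\Theta$ be positive definite with eigenvalues $\theta$. The matrix $A_\theta$ is unitarily invariant, and its eigenvalues have the same law as those of $\Theta^{-1/2}S\Theta^{-1/2}$. Hence $A_\theta$ has a density, and for a conjugation invariant function $F$ vanishing outside the cone,
\begin{equation}\label{wishart}
\EE F(A_\theta)=\EE F(\Theta^{-1/2}S\Theta^{-1/2})=\frac{(\det\Theta)^n}{\Gamma_n}\int_{\HH_n}e^{-\tr(\Theta A)}F(A)\,dA .
\end{equation}
Translating the cone gives
\begin{equation}\label{memory}
\PP(\Theta^{-1/2}S\Theta^{-1/2}\succeq P)=e^{-\tr(\Theta P)},\qquad P\succeq0.
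\end{equation}
In particular the smallest eigenvalue $\lambda_{\min}(A_\theta)$ is exponential with rate $\sum_j\theta_j$.

\subsection{The infimum of a real L\'evy process}

Let $\ee,\ee_1,\ee_2,\dots$ be standard exponential variables, independent of each other and of everything else. For $q\geq0$ and $\theta>0$ put
\[
M^{(q)}=-\inf_{t<\ee/q}\xi_t,\qquad f_q(x)=\PP(M^{(q)}\leq x),\qquad\varphi_q(\theta)=\EE\, e^{-\theta M^{(q)}}=\EE f_q(\ee/\theta),
\]
with $\ee/0=\infty$. The Wiener--Hopf factorization \cite[Section 45]{Sa} gives, for every real L\'evy process,
\begin{equation}\label{WH}
\varphi_q(\theta)=\exp\Big(-\int_0^\infty e^{-qt}\,\PP(\ee/\theta+\xi_t<0)\,\frac{dt}{t}\Big).
\end{equation}
The integral is finite for $q>0$, and the case $q=0$ follows by monotone convergence.

The strong Markov property at the first passage below $-x$ shows that $f_q(x+y)\leq f_q(x)+f_q(y)$ for $x,y\geq0$. Since $\EE\lceil\ee\rceil<2$, we get, for $a>0$ and integers $K\geq1$,
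\begin{equation}\label{subadd}
f_q(Ka)\leq Kf_q(a),\qquad e^{-1}f_q(a)\leq\varphi_q(1/a)\leq2f_q(a).
\end{equation}

\section{The shrinking process and its survival probability}

Denote by $A^{[k]}$ the upper left $k\times k$ corner of $A$. Let $N$ be a Poisson process of rate $q\geq0$ with arrival times $T_1<T_2<\cdots$, and let $U$ be a Haar unitary matrix, with $N$, $U$, $X$ independent. Define
\[
W_q(A)=\PP\Big((UAU^*+X_t)^{[n-N_t]}\succeq0\text{ for all }t<T_n\Big),\qquad A\in\HH_n .
\]
By invariance we may replace $UAU^*+X_t$ by $U(A+X_t)U^*$. The function $W_q$ is conjugation invariant, is increasing for the order $\succeq$, and vanishes outside the cone. For $q=0$ it is the probability that $A+X$ stays in the cone forever. For $q>0$,
\begin{equation}\label{sandwich}
\EE\,p(A,T_n)\leq W_q(A)\leq\EE\,p(A,T_1),
\end{equation}
so $W_q\to W_0$ pointwise as $q\downarrow0$.

For real functions $u_1,\dots,u_n$ and $A\in\HH_n$ with distinct eigenvalues $a_i$, put
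\[
[u_1,\dots,u_n](A)=\frac{\det[u_j(a_i)]_{i,j\leq n}}{\det[a_i^{j-1}/(j-1)!]_{i,j\leq n}}.
\]
Let $\mathcal G$ be the class of Borel functions on $\RR$ that are bounded in absolute value by a polynomial and vanish near $-\infty$. For $f\in\mathcal G$ write
\[
\hat f(\theta)=\int_\RR e^{-\theta x}f(x)\,dx,\qquad\II f(x)=\int_{-\infty}^xf(y)\,dy,\qquad\mathcal T_rf(x)=\EE f(x+r\beta),
\]
and
\[
D_nf=[f,\II f,\dots,\II^{n-1}f],\qquad D_0f=1.
\]
The next lemma shows that a jump and a deletion both act only on the first column of $D_nf$.

\begin{lemma}\label{algebra}
Let $f\in\mathcal G$.

(i) For $\Theta$ positive definite with eigenvalues $\theta_i$,
\[
\int_{\HH_n}e^{-\tr(\Theta A)}D_nf(A)\,dA=\frac{\Gamma_n}{(\det\Theta)^n}\prod_{i=1}^n\theta_i\hat f(\theta_i).
\]

(ii) For each $r\in\RR$ and almost every $A$,
\[
\int D_nf(A+rvv^*)\,\pi(dv)=[\mathcal T_rf,\II f,\dots,\II^{n-1}f](A).
\]

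(iii) For $A$ with distinct eigenvalues,
\[
\EE\,D_{n-1}f\big((UAU^*)^{[n-1]}\big)=[1,\II f,\dots,\II^{n-1}f](A).
\]
\end{lemma}

\begin{proof}
(i) By continuity we may assume that the $\theta_i$ are distinct. In Weyl's integration formula the eigenvalues carry the weight $\Delta(a)^2da$. By the Harish-Chandra--Itzykson--Zuber formula, the average of $e^{-\tr(\Theta A)}$ over a conjugacy class is a constant times $\det[e^{-\theta_ia_j}]/(\Delta(\theta)\Delta(a))$. For $u_1,\dots,u_n\in\mathcal G$, Andr\'eief's identity therefore gives
\begin{equation}\label{laplace}
\int_{\HH_n}e^{-\tr(\Theta A)}[u_1,\dots,u_n](A)\,dA=\Gamma_n\frac{\det[\hat u_j(\theta_i)]}{\det[\theta_i^{n-j}]},
\end{equation}
and the integral converges absolutely. The constant is found by taking $u_j(x)=1_{\{x\geq0\}}x^{j-1}/(j-1)!$, for which the bracket is the indicator of the cone. Since $\widehat{\II f}(\theta)=\hat f(\theta)/\theta$, (i) follows.

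(ii) Let $L(\Theta)$ be the integral in (i). By translation and \eqref{moments}, the left side of (ii) has Laplace transform
\[
L(\Theta)\int e^{rv^*\Theta v}\pi(dv)=L(\Theta)\sum_{m\geq0}\frac{r^m\EE[\beta^m]}{m!}\,h_m(\theta).
\]
We have $\widehat{\mathcal T_rf}(\theta)=\hat f(\theta)\,\EE e^{r\theta\beta}$. By \eqref{laplace}, the right side has Laplace transform
\[
L(\Theta)\sum_{m\geq0}\frac{r^m\EE[\beta^m]}{m!}\,\frac{\det[\theta_i^{n-1+m},\theta_i^{n-2},\dots,1]}{\det[\theta_i^{n-1},\theta_i^{n-2},\dots,1]}.
\]
The last quotient is $h_m(\theta)$. The two transforms agree on an open set, so the functions agree almost everywhere.

(iii) The case $n=1$ is trivial. Let $n\geq2$ and $a_1<\dots<a_n$. The ordered eigenvalues $b$ of $(UAU^*)^{[n-1]}$ have density $(n-1)!\,\Delta(b)/\Delta(a)$ on $\prod_{i<n}[a_i,a_{i+1}]$; see Baryshnikov \cite{Ba}. The factor $\Delta(b)$ cancels against the denominator of $D_{n-1}f$. Integrating the numerator row by row gives
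\[
\det[\II^jf(a_{i+1})-\II^jf(a_i)]_{i,j\leq n-1}=\det[1,\II f(a_i),\dots,\II^{n-1}f(a_i)]_{i\leq n}.
\]
The remaining factor is $(n-1)!\prod_{j\leq n-2}j!\,/\Delta(a)$, as required.
\end{proof}

\begin{proposition}\label{det}
For every rank one L\'evy process and every $q\geq0$, we have $W_q(A)=D_nf_q(A)$ whenever $A$ has distinct eigenvalues. Moreover,
\begin{equation}\label{product}
\EE\,W_q(A_\theta)=\prod_{j=1}^n\varphi_q(\theta_j),\qquad\theta\in(0,\infty)^n.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{wishart} and Lemma \ref{algebra}(i), identity \eqref{product} is equivalent to $W_q=D_nf_q$ almost everywhere.

(i) Let $X$ be elementary and $q>0$. Put $\alpha=\nu(\RR)$, and let $\nu$ be supported in $[-R,R]$. We use induction on $n$. For $n\geq2$ the corner $X^{[n-1]}$ is an elementary process in $\HH_{n-1}$, because the direction of $(v_1,\dots,v_{n-1})$ is uniform and independent of its length. It has the same entry $\xi$. Let $\widetilde W_q$ be its survival function, with $\widetilde W_q=1$ if $n=1$.

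Conditioning on the first jump of the pair $(X,N)$ gives, for $A\succeq0$,
\[
(q+\alpha)W_q(A)=\iint W_q(A+rvv^*)\,\pi(dv)\nu(dr)+q\,\EE\,\widetilde W_q\big((UAU^*)^{[n-1]}\big).
\]
The same argument for $\xi$ gives
\[
(q+\alpha)f_q(x)=\int\mathcal T_rf_q(x)\,\nu(dr)+q,\qquad x\geq0.
\]
Insert this identity in the first column of $D_nf_q$ and apply Lemma \ref{algebra}(ii) and (iii). For almost every $A\succeq0$ we obtain
\[
(q+\alpha)D_nf_q(A)=\iint D_nf_q(A+rvv^*)\,\pi(dv)\nu(dr)+q\,\EE\,D_{n-1}f_q\big((UAU^*)^{[n-1]}\big).
\]
The last terms of the two matrix equations coincide, by the induction hypothesis and because the eigenvalues of the corner have a density. Outside the cone both $W_q$ and $D_nf_q$ vanish. Hence $H=|W_q-D_nf_q|$ satisfies
\[
(q+\alpha)H(A)\leq\iint H(A+rvv^*)\,\pi(dv)\nu(dr)\quad\text{for almost every }A\in\HH_n.
\]
For $\delta>0$ the integral $J=\int H(A)e^{-\delta\|A\|}dA$ is finite, since $\Delta(a)^2H$ is bounded by a polynomial in the eigenvalues. The inequality gives $(q+\alpha)J\leq\alpha e^{\delta R}J$. For small $\delta$ this forces $J=0$.

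(ii) Let $X$ be arbitrary and $q>0$. The left side of \eqref{product} is $\PP(Y\geq0)$, where
\[
Y=\inf_{t<T_n}\lambda_{\min}\big((A_\theta+X_t)^{[n-N_t]}\big).
\]
Replacing $A_\theta$ by $A_\theta+c\Id$ adds $c$ to $Y$, and $A_\theta$ has a density. Thus $\PP(Y=0)=0$. Both $Y$ and $M^{(q)}$ are continuous functions of the path of $X$ for locally uniform convergence. By \eqref{approx}, identity \eqref{product} passes from elementary processes to $X$.

(iii) We now know that $W_q=D_nf_q$ for almost every vector of eigenvalues. Given $a$ with distinct coordinates, approach it by such vectors from above in each coordinate. Then $D_nf_q$ converges to its value at $a$, because $f_q$ is right continuous. So does $W_q$, because it is increasing and $W_q(A+c\Id)\downarrow W_q(A)$ as $c\downarrow0$. This proves the proposition for $q>0$. Finally, $f_q\downarrow f_0$ and $W_q\to W_0$ pointwise as $q\downarrow0$.
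\end{proof}

\begin{proof}[Proof of Theorem \ref{main} b)]
We have $\II^jf_0(a_i)=\EE[(a_i-M_i)^j;M_i\leq a_i]/j!$. Use Proposition \ref{det} with $q=0$ and the linearity of the determinant in each row.
\end{proof}

\textit{Example}. Suppose that $\nu((-\infty,0))=0$ and that $\xi$ drifts to $+\infty$ without being monotone. This covers the model $\sum_jv_jv_j^*$ of the free Poisson process minus a positive drift smaller than its mean. Then $M^{(0)}$ is exponential, with some rate $\Phi\in(0,\infty)$. By \eqref{memory},
\[
\prod_{j=1}^n\varphi_0(\theta_j)=\prod_{j=1}^n\frac{\Phi}{\Phi+\theta_j}=\EE\,e^{-g_1^*\Theta g_1/\Phi}=\PP\big(\Theta^{-1/2}S'\Theta^{-1/2}\succeq g_1g_1^*/\Phi\big),
\]
where $S'$ is an independent copy of $S$. Uniqueness of Laplace transforms and right continuity give, for $A$ positive definite,
\[
W_0(A)=\PP(g_1g_1^*\preceq\Phi A)=\PP\Big(\sum_{i=1}^n\ee_i/a_i\leq\Phi\Big).
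\]
Taking $A$ scalar, we see that $-\inf_t\lambda_{\min}(X_t)$ has the gamma law with shape $n$ and rate $\Phi$.

\section{The mean number of negative eigenvalues}

Theorem \ref{main} a) follows from \eqref{product} and the case $q=0$ of the next result. Corners of size $k\leq0$ have index zero by convention.

\begin{proposition}\label{killed}
For every rank one L\'evy process, $q\geq0$ and $\theta\in(0,\infty)^n$,
\[
\int_0^\infty\EE\ind\big((A_\theta+X_t)^{[n-N_t]}\big)\,\frac{dt}{t}=-\sum_{j=1}^n\log\varphi_q(\theta_j).
\]
\end{proposition}

We first compute the integrand for an elementary process. For $J\subset\{1,\dots,n\}$ let
\[
\rho_J(t)=\PP\Big(\sum_{j\in J}\ee_j/\theta_j+\xi_t<0\Big).
\]
With $\alpha=\nu(\RR)$, conditioning on the number of jumps gives
\begin{equation}\label{entire}
\rho_J(t)=e^{-\alpha t}\sum_{m\geq1}\frac{(\alpha t)^m}{m!}\,\rho_{J,m},\qquad0\leq\rho_{J,m}\leq1,
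\end{equation}
so $\rho_J$ extends to an entire function. We write $[w^k]$ for the coefficient of $w^k$ in a Taylor series at $0$.

\begin{lemma}\label{index}
If $X$ is elementary and $1\leq k\leq n$, then
\[
\EE\ind\big((A_\theta+X_t)^{[k]}\big)=[w^{k-1}]\sum_Jw^{n-|J|}(1-w)^{|J|-2}\rho_J\big((1-w)t\big).
\]
\end{lemma}

\begin{proof}
(i) Let $Y=(A_\theta+X_t)^{[k]}$, and let $c_m=\EE[\beta^m]\int r^m\nu(dr)$ be the cumulants of $\xi_1$. By \eqref{moments}, for small $Z\in\HH_k$ the expectation $\EE e^{\tr(ZY)}$ is the value at the eigenvalues of $Z$ of the symmetric series
\[
\chi=\prod_{j=1}^n\Big(\sum_{m\geq0}\theta_j^{-m}h_m\Big)\exp\Big(t\sum_{m\geq1}\frac{c_m}{m!}h_m\Big).
\]
Regard $\chi$ as a formal series in infinitely many variables, and expand it in Schur functions as $\chi=\sum_\lambda\chi_\lambda s_\lambda$. The character expansion of the Harish-Chandra--Itzykson--Zuber integral is
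\[
\int_{U(k)}e^{\tr(ZVYV^*)}dV=\sum_\lambda\frac{s_\lambda(Z)s_\lambda(Y)}{(k)_\lambda},\qquad(k)_\lambda=\prod_{(i,j)\in\lambda}(k+j-i),
\]
where $\lambda$ runs over partitions with at most $k$ rows. Since $Y$ is unitarily invariant, comparing coefficients gives
\begin{equation}\label{schur}
\EE\,s_\lambda(Y)=(k)_\lambda\,\chi_\lambda .
\end{equation}
If $\lambda$ has more than $k$ rows, both sides of \eqref{schur} vanish.

(ii) We use two standard facts on the hooks $\lambda(m,b)=(m-b,1^b)$, $0\leq b<m$; see \cite[Chapter I]{Ma}. First, $\tr Y^m=\sum_b(-1)^bs_{\lambda(m,b)}(Y)$. Second, the homomorphism defined by $h_m\mapsto(1-w)x^m$ for $m\geq1$ sends $s_{\lambda(m,b)}$ to $(1-w)(-w)^bx^m$, and sends every other nonconstant Schur function to $0$.

This homomorphism sends $\chi$ to
\[
\prod_{j=1}^n\Big(w+\frac{1-w}{1-x/\theta_j}\Big)\exp\Big((1-w)t\sum_{m\geq1}\frac{c_m}{m!}x^m\Big).
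\]
For $0\leq w\leq1$ this is the moment generating function of
\[
P_w=\sum_Jw^{n-|J|}(1-w)^{|J|}\,\mathrm{Law}\Big(\sum_{j\in J}\ee_j/\theta_j+\xi_{(1-w)t}\Big).
\]
Therefore, for $m\geq1$,
\[
\int y^mP_w(dy)=m!\,(1-w)\sum_b(-w)^b\chi_{\lambda(m,b)}.
\]
On the other hand,
\[
(k)_{\lambda(m,b)}=(k-b)(k-b+1)\cdots(k-b+m-1)=m!\,[w^{k-1}]\,w^b(1-w)^{-m-1}.
\]
Together with \eqref{schur}, these identities give
\begin{equation}\label{mom}
\EE\tr Y^m=[w^{k-1}]\,(1-w)^{-m-2}\int y^mP_w(dy).
\end{equation}
For $m=0$ both sides equal $k$.

(iii) Since $\xi$ is compound Poisson with bounded jumps, $P_w$ is a power series in $w$. Its coefficients are finite signed measures whose total variations integrate $e^{\delta|y|}$ for $\delta<\min_j\theta_j$. The same holds for
\[
R_l=\frac1{l!}\,[w^{k-1}]\,w^l(1-w)^{-l-2}P_w,\qquad0\leq l<k.
\]
Since $(1-w)^{-m}=\sum_l\binom ml\big(\frac{w}{1-w}\big)^l$, identity \eqref{mom} says that
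\[
\EE\tr g(Y)=\sum_{l=0}^{k-1}\int y^lg^{(l)}(y)\,R_l(dy)
\]
for every polynomial $g$. By the exponential moments this extends to $g(y)=e^{iuy}$ for small $u$, and then to all real $u$ by analyticity in a strip. By Fourier inversion it holds for all smooth $g$ with compact support.

Choose such functions $g_\delta$ with support in $(-\infty,0)$, equal to $1$ on $[-1/\delta,-\delta]$, and with $y^lg_\delta^{(l)}(y)$ bounded uniformly in $\delta$ for $0\leq l<k$. As $\delta\downarrow0$, the terms with $l\geq1$ tend to zero by dominated convergence. We obtain $\EE\ind Y=R_0((-\infty,0))$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{killed}]
(i) Let $X$ be elementary and $q>0$. Averaging Lemma \ref{index} over $k=n-N_t$ gives
\[
\EE\ind\big((A_\theta+X_t)^{[n-N_t]}\big)=[w^{n-1}]\sum_Jw^{n-|J|}(1-w)^{|J|-2}e^{-q(1-w)t}\rho_J\big((1-w)t\big).
\]
For complex $|w|\leq\delta$, \eqref{entire} yields
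\[
\big|e^{-q(1-w)t}\rho_J((1-w)t)\big|\leq e^{-(q+\alpha)(1-\delta)t}\big(e^{\alpha(1+\delta)t}-1\big),
\]
which is integrable against $dt/t$ if $\delta$ is small. So the integral commutes with the extraction of the coefficient, and
\[
C_J(w)=\int_0^\infty e^{-q(1-w)t}\rho_J\big((1-w)t\big)\,\frac{dt}{t}
\]
is analytic near $0$. The measure $dt/t$ is invariant under dilations. Hence $C_J(w)$ is constant for real $w$, and therefore constant. The integral in the proposition thus equals
\[
\sum_{J\neq\emptyset}C_J(0)\,[w^{|J|-1}](1-w)^{|J|-2}.
\]
The coefficient is $1$ if $|J|=1$. It is $0$ if $|J|\geq2$, because $(1-w)^{|J|-2}$ is then a polynomial of degree $|J|-2$. Finally $C_{\{j\}}(0)=-\log\varphi_q(\theta_j)$ by \eqref{WH}.

(ii) Let $X$ be arbitrary and $q>0$, and take $X^l$ as in \eqref{approx}. The right side of the proposition converges as $l\to\infty$. The integrand on the left converges for each $t$, because all corners of $A_\theta+X_t$ are almost surely invertible. It remains to dominate it.

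For $t\geq1$ it is at most $n\PP(N_t<n)$, which decays exponentially. For $t,\delta\leq1$ it is at most
\[
n\PP(\lambda_{\min}(A_\theta)\leq\delta)+n\PP(\|X^l_t\|>\delta)\leq C(\delta+t\delta^{-2}),
\]
uniformly in $l$. Here we applied the truncation inequality for characteristic functions to each real coordinate of $X_t^l$, using $|\psi_l(u)|\leq C(1+u^2)$. The choice $\delta=t^{1/3}$ gives a bound that is integrable against $dt/t$.

(iii) Realize $N_t$ as a unit rate Poisson process evaluated at time $qt$. By interlacing, the index of a corner increases with its size. The case $q=0$ follows by monotone convergence as $q\downarrow0$.
\end{proof}

\section{Persistence up to a fixed time}

The determinant in Proposition \ref{det} involves cancellations. We estimate it through \eqref{product} and the monotonicity of $W_q$.

\begin{lemma}\label{twosided}
There is a constant $C_n$, depending only on $n$, such that for every rank one L\'evy process, every $q\geq0$ and every positive definite $A$ with eigenvalues $a_i$,
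\[
C_n^{-1}\prod_{i=1}^n\varphi_q(1/a_i)\leq W_q(A)\leq e^n\prod_{i=1}^n\varphi_q(1/a_i).
\]
\end{lemma}

\begin{proof}
Put $\Pi=\prod_i\varphi_q(1/a_i)$. By \eqref{product} and \eqref{wishart}, for $K\geq1$,
\begin{equation}\label{tauber}
\prod_{i=1}^n\varphi_q(K/a_i)=\EE\,W_q\big(K^{-1}A^{1/2}SA^{1/2}\big).
\end{equation}
Take $K=1$. The event $\{S\succeq\Id\}$ has probability $e^{-n}$, and on it the integrand is at least $W_q(A)$. This proves the upper bound.

By \eqref{subadd} and $\varphi_q(\theta)=\EE f_q(\ee/\theta)$, we have $\varphi_q(\theta)\leq K\varphi_q(K\theta)$ for integers $K\geq1$. So the left side of \eqref{tauber} is at least $K^{-n}\Pi$. If $\|S\|\leq K$, the integrand is at most $W_q(A)$. In any case it is at most $W_q(\lceil\|S\|\rceil A)\leq(e\lceil\|S\|\rceil)^n\Pi$, by the upper bound. Hence
\[
W_q(A)\geq\Big(K^{-n}-\EE\big[(e\lceil\|S\|\rceil)^n;\|S\|>K\big]\Big)\Pi .
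\]
Since $\|S\|$ has an exponential tail, the bracket is positive for some $K$ depending only on $n$.
\end{proof}

\begin{proposition}\label{fixed}
Let $X$ be a rank one L\'evy process, let $A$ be positive definite and let $t>0$. Then
\begin{equation}\label{upper}
p(A,t)\leq C\prod_{i=1}^n\varphi_{1/t}(1/a_i),
\end{equation}
where $C$ depends only on $n$. If $\PP(\xi_t\geq0)\geq\varepsilon>0$, the reverse inequality holds with a positive constant depending only on $n$ and $\varepsilon$.
\end{proposition}

\begin{proof}
After a linear change of time we may assume $t=1$. By \eqref{sandwich} with $q=1$, we have $W_1(A)\geq\PP(T_n\leq1)\,p(A,1)$. So \eqref{upper} follows from Lemma \ref{twosided}.

For the lower bound we tilt the process until it drifts into the cone, and apply Lemma \ref{twosided} with $q=0$. Below, $c$ and $C$ are positive constants depending only on $n$ and $\varepsilon$.

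(i) \emph{Choice of scale.} Let $\eta(x)=xe^x-e^x+1$. This function increases with $|x|$ on each half-line, is comparable to $x^2$ near $0$, and tends to $1$ at $-\infty$. Put $L=1+n\log(2/\varepsilon)$, and fix $K>0$ with $\eta(K)=2L/\varepsilon$. The function
\[
\mathcal E(b)=\frac{\sigma^2b^2}{2}+\int\eta\big(\min(br,K)\big)\,\nu(dr),\qquad b>0,
\]
is continuous and nondecreasing, and $\mathcal E(0+)=0$.

Suppose that $\mathcal E(b)<L$ for all $b$. Letting $b\to\infty$ gives $\sigma=0$, $\nu((-\infty,0))\leq L$ and $\nu((0,\infty))\leq\varepsilon/2$. So $X$ is a compound Poisson process plus a scalar drift. If the drift were negative, $\xi_1\geq0$ would require a positive jump, which has probability at most $\varepsilon/2$. Thus the drift is nonnegative. Then $p(A,1)\geq e^{-L}$, which suffices.

Otherwise $\mathcal E(b)=L$ for some $b$. Replacing $(A,X)$ by $(bA,bX)$, we may assume $b=1$. Then $\nu((K,\infty))\leq\varepsilon/2$.

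(ii) \emph{Truncation.} Obtain $\bar X$ from $X$ by replacing each jump $rvv^*$ with $r>K$ by $Kvv^*$. This is a rank one L\'evy process, with data denoted by $\bar\psi$, $\bar\nu$ and $\bar\xi$. We have $\bar X\preceq X$, and the two processes agree on $[0,s]$ outside an event of probability at most $s\varepsilon/2$. In particular $\PP(\bar\xi_1\geq0)\geq\varepsilon/2$.

The function $\kappa(u)=\log\EE e^{u\tr\bar X_1}$ is finite and convex on $[0,\infty)$, and $\kappa(0)=0$. Since $0\leq\beta\leq1$ and $\EE\beta=1/n$,
\[
\log(\varepsilon/2)\leq\log\EE e^{\bar\xi_1}=\EE\,\kappa(\beta)\leq\kappa(1)/n .
\]
Also $\kappa'(1)-\kappa(1)=\sigma^2/2+\int\eta\,d\bar\nu=L$. Hence $\kappa'(1)\geq1$.

On $(-\infty,K]$ the functions $r^2e^r$, $(e^r-1)^2$ and $(e^{2r}-1)^2$ are at most $C\eta(r)$. Therefore $\kappa''(1)\leq C$ and
\begin{equation}\label{chi}
\kappa(2u)-2\kappa(u)=\sigma^2u^2+\int(e^{ur}-1)^2\,\bar\nu(dr)\leq C,\qquad u=1,2.
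\end{equation}

(iii) \emph{Change of measure.} For $u=1,2$ let $\PP_u$ be the Esscher transform of the law of $\bar X$, with density $\exp(u\tr\bar X_s-s\kappa(u))$ on paths up to time $s$. Since $v^*(\Theta-iu\Id)v=v^*\Theta v-iu$, under $\PP_u$ the process $\bar X$ is again a rank one L\'evy process, with exponent $\bar\psi(\cdot-iu)-\kappa(u)$. Let $\varphi_q^{(u)}$ be the function \eqref{WH} for $\bar\xi$ under $\PP_u$.

By \eqref{chi}, the densities have variance at most $Cs$ for $s\leq1$. Together with (ii) this gives, uniformly in $\theta>0$,
\[
\big|\PP_u(\ee/\theta+\bar\xi_s<0)-\PP(\ee/\theta+\xi_s<0)\big|\leq C\sqrt s,\qquad s\leq1,\ u=1,2.
\]
Under $\PP_1$, the variable $\bar\xi_1$ has mean $\kappa'(1)/n\geq1/n$ and variance $\kappa''(1)\EE[\beta^2]\leq C$. By Chebyshev's inequality, $\PP_1(\bar\xi_s<0)\leq C/s$.

It now follows from \eqref{WH} that each of $-\log\varphi_1(\theta)$, $-\log\varphi^{(1)}_0(\theta)$ and $-\log\varphi_1^{(2)}(\theta)$ differs by at most $C$ from
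\[
\int_0^1\PP(\ee/\theta+\xi_s<0)\,\frac{ds}{s}.
\]
Put $\Pi=\prod_i\varphi_1(1/a_i)>0$ and $E=\{A+\bar X_s\succeq0\text{ for all }s\leq1\}$. Lemma \ref{twosided} with $q=0$ gives $\PP_1(E)\geq c\,\Pi$, and \eqref{upper} gives $\PP_2(E)\leq C\,\Pi$. By the Cauchy--Schwarz inequality,
\[
\PP_1(E)^2\leq e^{\kappa(2)-2\kappa(1)}\,\PP(E)\,\PP_2(E).
\]
Using \eqref{chi} once more, we conclude that $p(A,1)\geq\PP(E)\geq c\,\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pers}]
a) Apply Proposition \ref{fixed} to $X$. Apply it also to $\xi$, which is a rank one L\'evy process in $\HH_1$, to compare $\varphi_{1/t}(1/a_i)$ with $p_1(a_i,t)$.

b) If $\xi$ is deterministic, then $X$ is a nonnegative scalar drift and both sides equal $1$. Otherwise the Kolmogorov--Rogozin inequality gives
\begin{equation}\label{conc}
\sup_x\PP(x\leq\xi_s\leq x+1)=O(s^{-1/2}),\qquad s\to\infty.
\end{equation}
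So $\PP(\ee/\theta+\xi_s<0)=\PP(\xi_s<0)+O(s^{-1/2})$ for fixed $\theta$, and \eqref{WH} yields
\[
-\log\varphi_{1/t}(\theta)=\int_1^t\PP(\xi_s<0)\,\frac{ds}{s}+O(1),\qquad t\to\infty.
\]
Now use Proposition \ref{fixed}.

c) Here $\xi$ is symmetric and not deterministic. Thus $\PP(\xi_s\geq0)\geq1/2$, and $\PP(\xi_s<0)=1/2+O(s^{-1/2})$ by \eqref{conc}. The claim follows from b).
\end{proof}

\section{The free limit}

We need a crude bound on the small eigenvalues of $A^{(n)}$ that is uniform in $n$.

\begin{lemma}\label{hard}
There is a constant $C$, depending only on $a$, such that $\EE\ind(A^{(n)}-\delta\Id)\leq Cn\delta^{1/4}$ for all $n\geq1$ and $0<\delta\leq1$.
\end{lemma}

\begin{proof}
The smallest eigenvalue of $A^{(n)}$ is exponential with rate $n^2/a$. If $\delta\leq n^{-4}$, the expectation is therefore at most $n^3\delta/a\leq n\sqrt\delta/a$.

If $\delta>n^{-4}$, let $l=\lceil n\sqrt\delta\rceil$. The corner of $A^{(n)}$ of size $n-l$ is a complex Wishart matrix with $n$ degrees of freedom, and the trace of its inverse has mean $n(n-l)/(al)$. By interlacing, the expectation is at most
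\[
l+\frac{\delta n^2}{al}\leq1+(1+1/a)\,n\sqrt\delta .
\]
Since $1<n\delta^{1/4}$, the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{free}]
Let $F_n(t)=n^{-1}\EE\ind(A^{(n)}+X^{(n)}_t)$. By Theorem \ref{main} a), the quantity whose limit we seek equals $-\int_0^\infty F_n(t)\,dt/t$.

Fix $t>0$. The spectral distribution of $X^{(n)}_t$ converges in probability to $\mu_t$ by \cite{BG}, \cite{CD}, and that of $A^{(n)}$ converges to $\mathrm m_a$. The two matrices are independent and unitarily invariant, so the spectral distribution of their sum converges in probability to $\mathrm m_a\boxplus\mu_t$; see \cite[Theorem 2.1]{BG}. A free convolution has no atoms if one of its factors has none \cite{BV}. Hence
\[
F_n(t)\longrightarrow(\mathrm m_a\boxplus\mu_t)\big((-\infty,0)\big).
\]
It remains to dominate $F_n$, which is bounded by $1$, near $t=0$ and $t=\infty$.

For $R\geq1$ write $X^{(n)}_t=J_t+t\gamma_R\Id+Y_t$. Here $J_t$ is the sum of the jumps of norm greater than $R$, and $\gamma_R=\gamma+\int_{1<|r|\leq R}r\,\nu(dr)$. The process $Y$ is centered, and
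\[
\EE\operatorname{rank}J_t\leq nt\,\nu(|r|>R),\qquad\EE\tr Y_t^2=ntV_R,\qquad V_R=\sigma^2+\int_{|r|\leq R}r^2\,\nu(dr).
\]
Recall that the index is subadditive and is bounded by the rank.

For large $t$ take $R=t$. Then $\gamma_t$ tends to the mean of $\mu$, which is positive, and
\[
F_n(t)\leq t\,\nu(|r|>t)+\frac{V_t}{t\gamma_t^2}.
\]
By Fubini's theorem this is integrable against $dt/t$ at infinity, because $\int_{|r|>1}|r|\,\nu(dr)<\infty$.

For $t\leq1$ take $R=1$ and $\delta=t^{1/3}$, and use
\[
\ind(A^{(n)}+X_t^{(n)})\leq\operatorname{rank}J_t+\ind(A^{(n)}-\delta\Id)+\delta^{-2}\tr(t\gamma\Id+Y_t)^2 .
\]
By Lemma \ref{hard}, $F_n(t)\leq C(t+\delta^{1/4}+t\delta^{-2})\leq3Ct^{1/12}$, with $C$ independent of $n$. Dominated convergence gives both the limit and its finiteness.
\end{proof}

\end{document}
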